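# Backtracking and the Limits of Monotonic Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On an undirected graph, a node of a graph neural network (GNN) hears its own message come back from its neighbours. A general GNN can subtract this echo, but a monotonic GNN cannot. We ask how much negation is therefore needed to compute a classifier that is itself monotone. According to a recent preservation theorem of Wałęga and Cuenca Grau, none is needed. We show that this fails on undirected graphs and determine the exact answer. For $L$-layer GNN classifiers preserved under embeddings, $\lfloor L/3\rfloor$ nested negations always suffice and are sometimes necessary, even with unlimited depth. For injective homomorphisms the number is $\lfloor (L+1)/3\rfloor$.

The preservation theorem becomes true if message passing is non-backtracking. We also characterise the classifiers that have an ordinary monotonic GNN. A five-layer classifier of this kind may need arbitrarily many monotonic layers, and deciding whether a graded modal formula has a monotonic GNN is coNEXPTIME-complete.

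## 1 Introduction

A node classifier can be monotone in two senses. Semantically, it may keep accepting a node when nodes, edges or labels are added. Syntactically, it may be computed by a monotonic GNN (MGNN), whose aggregation and combination functions are non-decreasing. Conditions of the second kind are imposed to support rule extraction [3], so it matters which monotone classifiers they exclude.

Wałęga and Cuenca Grau [1] state that no GNN classifier is excluded. Their Corollary 8 says that, on finite undirected graphs, GNN classifiers preserved under injective homomorphisms are definable in existential-positive graded modal logic, and hence computed by MGNNs. It makes the analogous claim for embeddings and the existential fragment.

Consider, however, the property "a simple path with two edges leads from here to a node labelled $p$". It is preserved under injective homomorphisms, and a two-layer GNN computes it, because it is defined by
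$$\Diamond\Diamond^{\ge2}p\ \lor\ (\neg p\land\Diamond\Diamond p).$$
On the path $v - u - w$ with only $w$ labelled $p$, it holds at $v$ and fails at $w$. But $v$ and $w$ have the same neighbour and $w$ has the larger label, so every MGNN accepting $v$ accepts $w$. For embeddings, use the unlabelled path $v-u-w-w'$ and the property "a non-backtracking walk of length three starts here". The argument of [1] is thus one about directed graphs with aggregation over successors, which is the setting of its companion paper [2].

This raises a quantitative question: *how much negation does it take to cancel the echo?* The answer is one negation for every three layers (Theorem 6):

- $L$-layer classifiers preserved under **embeddings** need negation depth exactly $\lfloor L/3\rfloor$ in the worst case, not counting negated propositions.
- $L$-layer classifiers preserved under **injective homomorphisms** need negation depth exactly $\lfloor (L+1)/3\rfloor$ in the worst case.

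The lower bounds hold for formulae of any depth, so no fixed amount of negation repairs the theorem. The same construction shows that rational truncated-ReLU networks may need negative weights in $\lfloor (L+4)/6\rfloor$ different layers (Theorem 8). A change of architecture does repair it (Theorem 5):

- The preserved $L$-layer classifiers are exactly those of $L$-layer monotonic networks with **non-backtracking** message passing.

Finally, we study when an ordinary MGNN is enough (Theorems 9–11):

- A GNN has an equivalent MGNN if and only if it is preserved under **graded simulations**.
- The number of layers that this MGNN needs is **unbounded**, already for five-layer GNNs.
- For graded modal formulae, the existence of an equivalent MGNN is **coNEXPTIME-complete**, even if the formula is known to be preserved under injective homomorphisms.

## 2 Related Work

The connection between GNNs and graded modal logic is due to Barceló et al. [4] and is surveyed in [5]. Tena Cucala et al. [3] translate monotonic GNNs into Datalog. The closest works are [1, 2], from which we take the architectures, the well-quasi-order on trees of bounded height, and the method of describing a class by its minimal trees.

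For modal logic without counting, Rosen [6] proved an existential preservation theorem in the finite. Dvorkin [7] shows that monotone formulae have positive equivalents in normal modal logics with Lyndon interpolation. For first-order logic on finite structures, monotone formulae need not have positive equivalents [8], even on words [9]. Dawar and Sankaran [10] show that extension-closed first-order properties lie in no fixed level of the quantifier alternation hierarchy. Theorem 6 is an exact counterpart for local classifiers, and its lower bound holds on unordered trees. Counting negations goes back to Markov [11]. Our hardness proof confines non-monotone tests to inputs of one exact size, as Berkowitz's slice functions do [12].

The role of universal covers in message passing is classical [13, 14]. Non-backtracking networks are also established [15, 16], and subtracting the reverse message is a standard way to implement them. We are not aware of earlier work that separates them from node-based networks under monotonicity or measures the negation needed for this subtraction.

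## 3 Background

**Graphs and Graph Relations.** A graph $G=(V,E,\lambda)$ is finite, undirected and simple. Each label $\lambda(v)\in\{0,1\}^d$ is also read as a set of propositions, and $N(v)$ is the set of neighbours of $v$. An *injective homomorphism* of pointed graphs is an injection $f$ that preserves the point and the edges and satisfies $\lambda(v)\le\lambda(f(v))$. It is an *embedding* if it also preserves non-edges and $\lambda(v)=\lambda(f(v))$. A class $\mathcal C$ is *preserved* under a relation $\preceq$ if $(G,v)\in\mathcal C$ and $(G,v)\preceq(H,w)$ imply $(H,w)\in\mathcal C$.

**Graph Neural Networks.** Starting from $\lambda^{(0)}=\lambda$, a GNN with $L\geq1$ layers computes real vectors
$$\lambda^{(\ell)}(v)=\mathsf{comb}_\ell\big(\lambda^{(\ell-1)}(v),\ \mathsf{agg}_\ell\{\!\{\lambda^{(\ell-1)}(w):w\in N(v)\}\!\}\big).$$
It accepts $v$ if $\lambda^{(L)}(v)$ is at least a fixed threshold. The functions are arbitrary unless stated otherwise.

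Vectors are ordered componentwise. For multisets, $M\le M'$ means that some injection sends each element of $M$ to an element of $M'$ at least as large. A layer is *monotonic* if both its functions are non-decreasing, and an *MGNN* has only such layers. An *augmented* MGNN first applies an arbitrary map $\eta:\{0,1\}^d\to\mathbb R_{\ge0}^{d'}$ to each label. We do not count $\eta$ as a layer.

**Modal Logic.** Formulae of $\mathcal{GML}$ are built from propositions, $\top$ and $\bot$ using $\neg,\land,\lor$ and $\Diamond^{\ge k}$, with *grades* $k\ge1$ written in binary. The formula $\Diamond^{\ge k}\varphi$ holds at nodes with at least $k$ neighbours satisfying $\varphi$, and $\Diamond$ means $\Diamond^{\ge1}$. The *depth* of a formula is the nesting depth of its diamonds. The fragment $\exists^+\mathcal{GML}$ has no negation, and $\exists\mathcal{GML}$ negates only propositions.

We treat two cases in parallel. Statements apply to both unless a case is named.

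| | Positive case | Existential case |
|---|---|---|
| relation $\preceq$ | injective homomorphism | embedding |
| $x$ *fits* $y$ | $\lambda(x)\le\lambda(y)$ | $\lambda(x)=\lambda(y)$ |
| *atoms* | propositions | propositions and their negations |
| logic $\mathcal E$ | $\exists^+\mathcal{GML}$ | $\exists\mathcal{GML}$ |
| *monotonic network* | MGNN | augmented MGNN |

The *negation depth* of a formula is the nesting depth of the negations that are not part of an atom. Thus $\mathcal E$ consists of the formulae of negation depth zero.

## 4 A Logical Toolkit for Undirected Graphs

### 4.1 Locality and Two Unravellings

Let $W^L(G,v)$ be the rooted tree of walks of length at most $L$ from $v$, each labelled like its endpoint. This is the unravelling used in [1]. Let $U^L(G,v)$ be its subtree of *non-backtracking* walks, those with $v_{i+1}\ne v_{i-1}$ throughout.

The possibly infinite tree $U^\infty(G,v)$ is the *universal cover*. Its endpoint map to $G$ preserves labels and is bijective on neighbourhoods, so it preserves all GNN features and formulae. Consequently, the class $\mathcal C$ defined by an $L$-layer GNN or a formula of depth $L$ is *$L$-local*:
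$$(G,v)\in\mathcal C\iff U^L(G,v)\in\mathcal C.$$

The same statement for the undirected tree $W^L$, which is Proposition 2 of [1], fails. For example, $\Diamond\Diamond^{\ge2}\top$ is false on a single edge and true on its tree $W^2$. What holds is that a formula of depth at most $L$ is true in $(G,v)$ if and only if it is true *downwards* in $W^L(G,v)$, meaning that diamonds range over children only. For downward evaluation, the method of [1, 2] gives the following.

**Lemma 1.** *For every set $\mathcal T$ of finite rooted trees of height at most $L$, some $\mathcal E$-formula of depth at most $L$ holds downwards in a finite rooted tree $S$ exactly when $T\preceq S$ for some $T\in\mathcal T$.*

### 4.2 Graded Simulations

**Definition 2.** For nodes $x,y$ of two graphs, write $x\sqsubseteq_0y$ if $x$ fits $y$. Write $x\sqsubseteq_{\ell+1}y$ if $x$ fits $y$ and some injection $f:N(x)\to N(y)$ satisfies $z\sqsubseteq_\ell f(z)$ for all $z$. Let $\sqsubseteq$ be the intersection of these decreasing relations.

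Equivalently, $\sqsubseteq$ is the largest *graded simulation*: a relation in which every pair fits and has an injection of neighbourhoods consisting of related pairs. The injections at adjacent pairs need not agree, which is why simulation is weaker than embedding even between trees.

**Lemma 3.** *For $\ell\ge1$, the following are equivalent for a class $\mathcal C$:*

- *$\mathcal C$ is accepted by an $\ell$-layer monotonic network;*
- *$\mathcal C$ is preserved under $\sqsubseteq_\ell$;*
- *$\mathcal C$ is definable by an $\mathcal E$-formula of depth at most $\ell$.*

In particular, the correspondence in [1] between monotonic networks and $\mathcal E$ stands.

### 4.3 Preservation Theorems

A *position* $v|u$ consists of a node $v$ and an excluded neighbour $u\in N(v)\cup\{*\}$, where $*$ excludes nothing.

**Definition 4.** The logic $\mathcal E^{\rm nb}$ is $\mathcal E$ with diamonds written $\blacklozenge^{\ge k}$ and evaluated at positions. Atoms at $v|u$ are evaluated at $v$, and $\blacklozenge^{\ge k}\varphi$ holds at $v|u$ if $\varphi$ holds at $w|v$ for at least $k$ nodes $w\in N(v)\setminus\{u\}$.

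A *non-backtracking monotonic network* starts with $\mu^{(0)}(v|u)=\lambda(v)$, or $\eta(\lambda(v))$ in the existential case. It uses non-decreasing functions to compute
$$\mu^{(\ell)}(v|u)=\mathsf{comb}_\ell\big(\mu^{(\ell-1)}(v|u),\ \mathsf{agg}_\ell\{\!\{\mu^{(\ell-1)}(w|v):w\in N(v)\setminus\{u\}\}\!\}\big).$$
Both formulae and networks classify $v$ by their result at $v|*$.

**Theorem 5.** *For $L\ge1$, the following are equivalent for a class $\mathcal C$:*

1. *$\mathcal C$ is accepted by an $L$-layer GNN and preserved under $\preceq$;*
2. *$\mathcal C$ is $L$-local and preserved under $\preceq$;*
3. *$\mathcal C$ is definable by an $\mathcal E^{\rm nb}$-formula of depth at most $L$;*
4. *$\mathcal C$ is accepted by an $L$-layer non-backtracking monotonic network.*

The homomorphism case of [1] needs no such change. Since $U^L(G,v)$ maps homomorphically to $(G,v)$, an $L$-local class preserved under homomorphisms consists of the graphs receiving a homomorphism from one of its trees of height at most $L$.

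## 5 The Negation Depth of Preserved Classifiers

We now state the main result.

**Theorem 6.** *Let $L\ge1$. Put $n_L=\lfloor (L+1)/3\rfloor$ in the positive case and $n_L=\lfloor L/3\rfloor$ in the existential case.*

- *Every $L$-layer GNN classifier preserved under $\preceq$ is equivalent to a $\mathcal{GML}$-formula of depth at most $L$ and negation depth at most $n_L$.*
- *Some such classifier, over five propositions, is not equivalent to any $\mathcal{GML}$-formula of negation depth less than $n_L$, whatever its depth and grades.*

*The lower bound also holds over trees. Over all graphs, it also holds if global counting modalities are allowed.*

Hence Corollary 8 of [1] is valid exactly for $L\le1$ under injective homomorphisms, and exactly for $L\le2$ under embeddings.

The constant three has a simple origin. An echo takes two rounds to return, so to cancel it a node negates information that is two rounds old. The corrected value takes one more round to enter a neighbour's count, which may then have to be negated in turn. The lower bound uses a graph in which none of these negations can be merged.

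Negation depth has a direct meaning for networks. A *negation layer* appends to each feature vector $\mathbf x$ finitely many bits of the form $[x_i<t]$.

**Proposition 7.** *Monotonic networks with at most $n$ negation layers inserted have the same expressiveness as $\mathcal{GML}$-formulae of negation depth at most $n$.*

So $n_L$ is also the exact number of negation layers needed, however many real-valued monotonic layers are available.

A linear bound persists if the exceptional layers are arbitrary and features range over finite sets. Call a GNN *finite-state* if there are finite sets $F_0=\{0,1\}^d,F_1,\dots$ such that layer $\ell$ maps all inputs drawn from $F_{\ell-1}$ into $F_\ell$.

**Theorem 8.** *For every $L\ge2$, there is an $L$-layer GNN classifier preserved under injective homomorphisms such that every equivalent finite-state GNN has at least $\lfloor (L+4)/6\rfloor$ layers that are not monotonic on these inputs.*

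This covers networks with layers $\sigma(\mathbf b+\mathbf x_v\mathbf A+\sum_{w\in N(v)}\mathbf x_w\mathbf C)$, rational parameters and truncated ReLU $\sigma$, because their features lie in $[0,1]$ and have bounded denominators. Such networks express all of $\mathcal{GML}$ [4]. To express this monotone classifier, they need negative matrix entries in linearly many layers.

## 6 Classifiers That Have a Monotonic GNN

When aggregation is over successors, making a preserved classifier monotonic costs no extra layers, by Lemma 1. On undirected graphs, a monotonic network may exist and yet have to pass messages back and forth inside a small ball for a long time.

**Theorem 9.** *For every $n$, some five-layer GNN over three propositions is equivalent to an MGNN, but to no MGNN or augmented MGNN with at most $n$ layers.*

Thus no bound depending only on the depth and the signature limits the search for a monotonic equivalent. A bound in terms of formula size does exist.

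**Theorem 10.** *A GNN is equivalent to a monotonic network if and only if it is preserved under $\sqsubseteq$. If a $\mathcal{GML}$-formula $\varphi$ is equivalent to a monotonic network, it is equivalent to one with $2^{{\rm poly}(|\varphi|)}$ layers.*

**Theorem 11.** *Deciding whether a $\mathcal{GML}$-formula is equivalent to a monotonic network is coNEXPTIME-complete. Hardness holds for formulae preserved under injective homomorphisms.*

The source of hardness is that a simulation can switch between many embeddings. One simulated pair of nodes can then force exponentially many subtrees to be identical.

## 7 Conclusion

On undirected graphs, structural preservation corresponds to monotonic non-backtracking message passing, while ordinary monotonic GNNs correspond to graded simulations. The distance between the two is one negation for every three layers. A designer who wants monotonicity by construction, without losing any monotone GNN classifier, can obtain it by keeping states on directed edges.

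**Limitations.** We consider node classification with Boolean labels and do not bound network size. Theorem 8 does not cover ReLU networks with unbounded features. We have not determined the least number of layers for which Theorem 9 holds, or whether the exponential bound in Theorem 10 is attained.

# Technical Appendix

## A Proofs for Section 4

We use the abbreviation
$$\Delta(\psi_1,\dots,\psi_m)=\bigwedge_{\emptyset\ne I\subseteq[m]}\Diamond^{\ge|I|}\bigvee_{i\in I}\psi_i .$$
By Hall's marriage theorem, it says that there are distinct neighbours $w_1,\dots,w_m$ with $w_i\models\psi_i$. Downwards, it says the same of children.

**Proof of Lemma 1.** Finite rooted trees of bounded height, with labels in $\{0,1\}^d$, are well-quasi-ordered by $\preceq$ [1, Theorem 4 and Corollary 5]. So we may replace $\mathcal T$ by a finite subset with the same upward closure.

For a tree $T$ with immediate subtrees $T_1,\dots,T_m$, let $\chi_T$ be the conjunction of $\Delta(\chi_{T_1},\dots,\chi_{T_m})$ and the atoms true at the root. An injective homomorphism of rooted trees sends the children of a node to distinct children of its image. By induction, $\chi_T$ therefore holds downwards in $S$ if and only if $T\preceq S$. Take $\bigvee_{T\in\mathcal T}\chi_T$. ∎

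The formula $\chi_T$ differs from the one in [1], which counts each type of child separately. Hall's condition is needed because one child may satisfy several of the $\chi_{T_i}$.

**Proof of Lemma 3.** In a monotonic network, $x\sqsubseteq_jy$ implies $\lambda^{(j)}(x)\le\lambda^{(j)}(y)$, by induction on $j$. So the first condition implies the second.

Another induction shows that $v\sqsubseteq_\ell w$ if and only if $W^\ell(G,v)\preceq W^\ell(H,w)$. If $\mathcal C$ is preserved under $\sqsubseteq_\ell$, then Lemma 1 applied to $\{W^\ell(G,v):(G,v)\in\mathcal C\}$ gives a formula defining $\mathcal C$.

Finally, given a formula, let layer $j$ compute the truth values of all subformulae of depth at most $j$. For each such subformula $\Diamond^{\ge k}\psi$, the formula $\psi$ is a positive Boolean combination of tests $x_i\ge1$ on the previous features, with $\eta$ supplying any negated propositions. Aggregation counts the vectors satisfying this combination. The combination function compares the counts with the grades and evaluates $\land$ and $\lor$. Both functions are non-decreasing. ∎

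The last construction also turns $\mathcal E^{\rm nb}$-formulae into non-backtracking monotonic networks. With arbitrary Boolean combinations, it turns $\mathcal{GML}$-formulae of depth at most $L$ into $L$-layer GNNs.

**Lemma 12.** *Every $\mathcal E^{\rm nb}$-formula of depth at most $L$ defines the same class as a $\mathcal{GML}$-formula of depth at most $L$ and negation depth at most $n_L$.*

*Proof.* Let $D_j=\emptyset$ for $j<0$, and let $D_0$ be the set of atoms. For $j\ge0$, define:

- $S_j$ as the closure of $D_j\cup\{\neg\psi:\psi\in D_{j-2}\}\cup\{\top,\bot\}$ under $\land$ and $\lor$;
- $D_{j+1}=D_j\cup\{\Diamond^{\ge k}\psi:\psi\in S_j,\ k\ge1\}$.

In the existential case we write negated atoms as atoms. Formulae in $S_j$ have depth at most $j$. Let ${\rm Bool}(D_j)$ be the set of Boolean combinations of members of $D_j$. Up to equivalence, ${\rm Bool}(D_{j-2})\subseteq S_j$.

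We prove two claims by induction on an $\mathcal E^{\rm nb}$-formula $\varphi$, for every $j$ at least its depth.

(a) Some $\varphi^\circ\in S_j$ holds at $v$ exactly when $\varphi$ holds at $v|*$.

(b) There are finitely many pairs $(\tau_i,\alpha_i)\in{\rm Bool}(D_{j-1})\times S_j$, with exactly one $\tau_i$ true at any node, such that for every edge $\{v,u\}$,
$$v|u\models\varphi\iff u\models\tau_i\text{ and }v\models\alpha_i\text{ for some }i.$$

Any positive Boolean combination of conditions $u\models\tau$ and $v\models\alpha$, with $\tau\in{\rm Bool}(D_{j-1})$ and $\alpha\in S_j$, can be put in form (b) by splitting on the truth values of the formulae $\tau$. This handles atoms, constants, $\land$ and $\lor$.

Let $\varphi=\blacklozenge^{\ge k}\psi$, and take pairs $(\tau_i,\alpha_i)\in{\rm Bool}(D_{j-2})\times S_{j-1}$ for $\psi$. Up to equivalence, the formula
$$\gamma_r=\bigvee_i(\tau_i\land\Diamond^{\ge r}\alpha_i)$$
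lies in $S_j$. It holds at $v$ exactly when $w|v\models\psi$ for at least $r$ neighbours $w$. Hence $\gamma_k$ proves (a). Moreover,
$$v|u\models\varphi\iff v\models\gamma_{k+1}\ \text{ or }\ \big(v\models\gamma_k\text{ and }u|v\not\models\psi\big).$$
Here $u|v\not\models\psi$ says that $v\models\tau_i$ and $u\models\neg\alpha_i$ for some $i$. Since $\tau_i\in S_j$ and $\neg\alpha_i\in{\rm Bool}(D_{j-1})$ up to equivalence, (b) follows.

Let $\delta_j$ be the largest negation depth in $D_j$. Then $\delta_0=\delta_1=\delta_2=0$, and $\delta_{j+1}\le\max(\delta_j,\delta_{j-2}+1)$ for $j\geq2$. So $\delta_j\le\lfloor j/3\rfloor$. In the existential case we also have $\delta_3=0$, so $\delta_j\le\lfloor (j-1)/3\rfloor$ for $j\ge1$. Since $\Diamond\varphi^\circ\in D_{L+1}$, the negation depth of $\varphi^\circ$ is at most $\delta_{L+1}\le n_L$. ∎

**Proof of Theorem 5.** (1)⇒(2) was observed in Section 4.1.

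For (2)⇒(3), apply Lemma 1 to the trees of height at most $L$ in $\mathcal C$, and replace $\Diamond$ by $\blacklozenge$. Evaluation at $v|*$ is downward evaluation in $U^L(G,v)$. By preservation, the formula holds exactly when $U^L(G,v)\in\mathcal C$. By locality, this is equivalent to $(G,v)\in\mathcal C$.

(3)⇒(4) was noted after the proof of Lemma 3.

For (4)⇒(2), the output at $v|*$ is determined by $U^L(G,v)$, which is isomorphic to its own tree $U^L$. So $\mathcal C$ is $L$-local. If $f$ witnesses $\preceq$ and $f(*)=*$, then $f$ injects $N(v)\setminus\{u\}$ into $N(f(v))\setminus\{f(u)\}$. Induction gives $\mu^{(\ell)}(v|u)\le\mu^{(\ell)}(f(v)|f(u))$, so $\mathcal C$ is preserved.

Finally, (2) and (3) together imply (1), by Lemma 12. ∎

## B Proofs for Section 5

The lower bounds use a graph $G_{n,K}$ with levels $0,\dots,n$. Level $i$ has nodes $(i,a,j)$ for $a\in\{0,1,2,3\}$ and $j\in[K]$. Let $M_i$, $P_i$ and $Q_i$ consist of those with $a=0$, $a\in\{1,2\}$ and $a=3$, respectively. There are two kinds of edges:

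- $(i,0,j)$ is adjacent to $(i,a,j)$ for $a\in\{1,2,3\}$;
- $(i,a,j)$ is adjacent to $(i+1,b,j')$ for all $j,j'$ and all distinct $a,b\in\{1,2,3\}$.

Nodes of $M_i$ are labelled $m$, nodes of $P_i\cup Q_i$ are labelled $c_{i\bmod3}$, and nodes of $P_0$ are also labelled $p$.

Every node of $P_i\cup Q_i$ has one neighbour in $M_i$. In each adjacent level $i'$, a node of $Q_i$ has $2K$ neighbours, all in $P_{i'}$. A node of $P_i$ has $K$ neighbours in $P_{i'}$ and $K$ in $Q_{i'}$.

Permuting the indices $j$ within a level is an automorphism, as is exchanging $a=1$ and $a=2$ on all levels. Thus formulae and GNN features are constant on each of $M_i$, $P_i$ and $Q_i$. Call such a function $F$ on nodes *$s$-tame* if
$$F(Q_i)\le F(P_i)\ \text{ for }s\le i\le n,\qquad F(Q_i)=F(P_i)\ \text{ for }s<i\le n.$$
An $s$-tame function is also $(s+1)$-tame.

**Lemma 13.** *Suppose a formula has grades at most $K$ and at most $s$ nested negations, counting those on propositions. Then its truth value on $G_{n,K}$ is $s$-tame.*

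*Proof.* Propositions and constants are $0$-tame, and $\land$ and $\lor$ preserve $s$-tameness. The negation of an $(s-1)$-tame formula is $s$-tame.

Consider $\Diamond^{\ge k}\psi$, with $\psi$ being $s$-tame and $k\le K$. It holds on $Q_i$ exactly when $\psi$ holds on $P_{i'}$ for an adjacent level $i'$, or $k=1$ and $\psi$ holds on $M_i$. It holds on $P_i$ in these cases and in one more, namely when $\psi$ holds on $Q_{i'}$ for an adjacent level $i'$. If $i>s$, then $i'\ge s$, so in the extra case $\psi$ also holds on $P_{i'}$. Hence $\Diamond^{\ge k}\psi$ is $s$-tame. ∎

**Proof of Theorem 6.** The upper bound follows from Theorem 5 and Lemma 12. For the lower bound, assume $n_L\ge1$ and define
$$\alpha_0=p,\qquad \beta_i=\blacklozenge(m\land\blacklozenge^{\ge2}\alpha_i),\qquad \alpha_{i+1}=\blacklozenge(c_{i\bmod3}\land\beta_i).$$
For $v\in P_i\cup Q_i$, we claim:

- if $u$ is the neighbour of $v$ in $M_i$, then $v|u\models\alpha_i$ exactly when $v\in P_i$;
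- if $u=*$ or $u$ is on level $i+1$, then $v|u\models\beta_i$ exactly when $v\in Q_i$.

The claim for $\alpha_0$ is immediate. The claim for $\alpha_i$ implies that for $\beta_i$, because the $M_i$-neighbour of $v$ has two neighbours in $P_i\setminus\{v\}$ exactly when $v\in Q_i$. The claim for $\beta_i$ implies that for $\alpha_{i+1}$, because nodes of $P_{i+1}$ have neighbours in $Q_i$ and nodes of $Q_{i+1}$ do not.

So, for every $K$, the classifier $\beta_n$ accepts $Q_n$ and rejects $P_n$ in $G_{n,K}$, and is not $n$-tame. By Lemma 13, every equivalent $\mathcal{GML}$-formula has at least $n+1$ nested negations, counting those on propositions.

In the positive case, take $n=n_L-1$. Then $\beta_n$ has depth $3n+2\le L$, and Theorem 5 shows that it is a preserved $L$-layer GNN classifier.

In the existential case, take $n=n_L$ and start the recursion at $\alpha_1=\blacklozenge(c_0\land\neg p)$. The claims still hold for $i\ge1$, and $\beta_n$ now has depth $3n\le L$. Ignoring negated propositions lowers the nesting by at most one, which leaves negation depth at least $n$.

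Two local classifiers that agree on trees agree on all graphs, so the bound holds over trees. A subformula starting with a global counting modality is constant on $G_{n,K}$, hence $0$-tame, so Lemma 13 extends to such modalities. ∎

**Proof of Proposition 7.** Given a formula, evaluate its subformulae in order of negation depth. Use monotonic layers as in Lemma 3, and one negation layer for each increase in negation depth.

Conversely, suppose that the bits appended by the first $j$ negation layers are defined by formulae of negation depth at most $j$. Treat these bits as extra input labels, carried along until they are needed. In the existential case, also treat the indicators $[\lambda(v)=\mathbf a]$ as labels. They are conjunctions of atoms, and $\eta(\lambda(v))=\sum_{\mathbf a}[\lambda(v)=\mathbf a]\,\eta(\mathbf a)$ is non-decreasing in them.

The computation before the next negation layer, or before the final threshold, is now an MGNN over the extended labels. By Lemma 3, each test $x_i\ge t$ on its output is definable in $\exists^+\mathcal{GML}$. Substituting the definitions of the extra labels gives negation depth at most $j$, and negating the test gives at most $j+1$. The claim follows by induction on $j$. ∎

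**Proof of Theorem 8.** Use $\beta_n$ from the positive case, with $n=\lfloor (L-2)/3\rfloor$. Consider an equivalent finite-state GNN with $r$ non-monotonic layers.

Fix a monotonic layer $\ell$, an input $\mathbf x\in F_{\ell-1}$ at the node, and $\mathbf y\in F_\ell$. The multisets producing an output at least $\mathbf y$ form an upward-closed subset of $\mathbb N^{F_{\ell-1}}$. By Dickson's lemma, it has finitely many minimal elements. Hence there is a $K$ such that capping multiplicities at $K$ changes the output of no monotonic layer.

Run the network on $G_{n,K}$, and suppose that the features entering a layer are $s$-tame.

*If the layer is monotonic, its output is $s$-tame.* In the multiset seen from $Q_i$, each block of $2K$ equal vectors can be reduced to $K$ without changing the output. The result is contained in the multiset seen from $P_i$. This gives the required inequality for $i\ge s$. For $i>s$, the two nodes have equal features. Also, replacing features of $Q_{i\pm1}$ by those of $P_{i\pm1}$ can only increase the multiset seen from $P_i$, and turns it into the one seen from $Q_i$. This gives the reverse inequality.

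*If the layer is arbitrary, its output is $(s+2)$-tame.* Indeed, for $i\ge s+2$ it receives identical inputs on $P_i$ and $Q_i$.

The labels are $0$-tame, so the classifier is $2r$-tame. Since $\beta_n$ is not $n$-tame, we have $2r>n$. Thus $r\ge\lfloor n/2\rfloor+1=\lfloor (L+4)/6\rfloor$. ∎

## C Proofs for Section 6

### C.1 Unboundedly Many Layers

**Proof of Theorem 9.** Fix $n\geq 3$. We exclude networks with $n-2$ layers, which suffices because $n$ is arbitrary. We first work in the positive case, with propositions $R,A_1,\dots,A_n$. Define
$$Y_0=R,\qquad X_{i,t}=A_i\land\Delta\big(Y_t,(A_k)_{k\ne i}\big),\qquad Y_{t+1}=R\land\Delta(X_{1,t},\dots,X_{n,t}).$$
Let $\Gamma=\Diamond\Diamond\Diamond^{\ge2}\Diamond^{\ge2}R$ and $\varphi=\Gamma\lor Y_{n-1}$. This formula is in $\exists^+\mathcal{GML}$, so it has an MGNN and is preserved under injective homomorphisms.

**Claim 1.** *$\varphi$ is $4$-local.*

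We compare $U^\infty(G,v)$ with $U^4(G,v)$. Their roots agree on $\Gamma$ and $R$, and every $Y_t$ implies $R$. So assume that the root satisfies $R\land\neg\Gamma$.

Let $Z$ be the set of $R$-nodes of depth $0$ or $2$. If $y\in Z$ has depth $2$, then its parent has at least two $R$-neighbours. Since $\Gamma$ fails, no child of $y$ has an $R$-neighbour other than $y$. Thus every $R$-node reached from $Z$ by a walk of length two lies in $Z$.

The truth of $Y_{t+1}$ at $y\in Z$ is therefore determined by the truth of $Y_t$ on $Z$ and the ball of radius two around $y$. This ball is the same in both trees. By induction on $t$, the trees agree on $Y_t$ throughout $Z$, which proves the claim.

**Claim 2.** *$\varphi$ is not preserved under $\sqsubseteq_{n-2}$.*

Let $T$ have a root $r$ labelled $R$, with children $a_i$ labelled $A_i$ for $i\in[n]$. Give $a_i$ a child $a_{ik}$ labelled $A_k$ for each $k\ne i$. By induction, $r$ satisfies every $Y_t$.

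Let $H$ have a node $b$ with all the labels $A_i$, adjacent to nodes $g_1,\dots,g_n$, where $g_j$ is labelled $A_j$. For $j<n$, identify $g_j$ with the root of a copy of $T$ from which the subtree of $a_{j+1}$ has been removed. In particular, $g_j$ has label $R$ exactly when $j<n$.

Only $b$ has two or more $R$-neighbours, so $\Gamma$ fails at $g_1$. Suppose that $j<n$ and $g_j\models Y_{t+1}$. Then $b\models X_{j+1,t}$, because $b$ is the only $A_{j+1}$-neighbour of $g_j$. The requirements $A_k$ with $k\ne j+1$ use up all neighbours of $b$ except $g_{j+1}$, so $g_{j+1}\models Y_t$. Since $g_n\not\models Y_0$, we obtain $g_1\not\models\varphi$.

For $j<n$, let $f_j:T\to H$ send $a_{j+1}$ to $b$, each $a_{j+1,k}$ to $g_k$, and every other node to its copy at $g_j$. This homomorphism is injective on every neighbourhood except $N(a_{j+1})$. There it becomes injective if we send $r$ to $g_{j+1}$ instead, and $g_{j+1}=f_{j+1}(r)$ when $j+1<n$. Induction on $\ell$ now gives
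$$z\sqsubseteq_\ell f_j(z)\quad\text{for all }z\in T\text{ whenever }j+\ell<n.$$
In particular $r\sqsubseteq_{n-2}g_1$, which proves the claim.

It remains to pass to three propositions $p,q,s$ and to cover augmentation. In $\varphi$, replace $R$ by $\Diamond s$ and $A_i$ by $\Diamond^{\ge i}p\land\Diamond^{\ge n+1-i}q$. The result is negation-free, and $5$-local by Claim 1. By Theorem 5, it has a five-layer GNN.

In $T$ and $H$, erase the labels and represent them by new leaves. Give each $R$-node one $s$-leaf. Give each $A_i$-node other than $b$ exactly $i$ leaves labelled $p$ and $n+1-i$ labelled $q$, and give $b$ exactly $n$ of each.

The substituted formulae recover the old labels and are false at the new leaves. Hence $r$ is still accepted and $g_1$ is still rejected. Each $f_j$ extends to the new leaves, injectively at each node, and now preserves labels exactly. So $r\sqsubseteq_{n-2}g_1$ holds in the existential case too, and Lemma 3 completes the proof. ∎

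### C.2 Small Counterexamples

**Lemma 14.** *For every $\mathcal{GML}$-formula $\varphi$ there is a number $N\le2^{{\rm poly}(|\varphi|)}$ with the following property. For every $\ell$, if $\varphi$ is not preserved under $\sqsubseteq_\ell$, then two graphs with at most $N$ nodes each witness this.*

*Proof.* We may discard the propositions not in $\varphi$, so $d\le|\varphi|$. Let $L$ be the depth of $\varphi$ and let $K$ bound its grades.

We use the following way of pruning a rooted tree from the root downwards. At each retained node and for each subformula $\psi$, retain at least $K$ children satisfying $\psi$, or all of them if there are fewer. Any further children may be retained. By induction on subformulae, retained nodes keep their truth values.

Suppose that $(G,v)\models\varphi$, $(H,w)\not\models\varphi$ and $v\sqsubseteq_\ell w$. Prune $U^L(G,v)$ to a tree $T$ with at most $m=(K|\varphi|+1)^L$ nodes. Its root $r$ satisfies $\varphi$. The endpoint map is a graded simulation, so $r\sqsubseteq v$ and therefore $r\sqsubseteq_\ell w$.

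Next, prune $U^L(H,w)$, retaining some further children. Let $y$ be a retained node of depth less than $L$, with endpoint $\bar y\in H$, and identify $N(y)$ with $N(\bar y)$. For each $x\in T$, take the largest $j\in[\ell]$ with $x\sqsubseteq_j\bar y$, if there is one. Fix an injection $N(x)\to N(\bar y)$ witnessing this, and retain its image. The resulting tree $U$ has at most $(K|\varphi|+m^2+1)^L$ nodes.

Form $H'$ by adding a clique with $m$ nodes of each label in $\{0,1\}^d$, and joining every clique node to every node of depth $L$. The tree $U^L$ of $H'$ at the root is $U$, so $\varphi$ fails there.

Every clique node and every node of depth $L$ has at least $m-1$ clique neighbours of each label. Nodes of $T$ have degree at most $m-1$. So the pairs $(x,y)$ in which $x\in T$ fits such a node $y$ form a graded simulation.

For $x\in T$ and $y\in U$, induction on $j\le\ell$ now shows that $x\sqsubseteq_j\bar y$ implies $x\sqsubseteq_jy$ in $H'$. At depth $L$ we use the simulation just described, and at smaller depths the retained injection. Thus $T$ and $H'$ are the required graphs. ∎

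**Proof of Theorem 10.** Monotonic networks are preserved under $\sqsubseteq$ by Lemma 3. Conversely, a GNN preserved under $\sqsubseteq$ is preserved under $\preceq$, so by Theorem 6 it is equivalent to a formula $\varphi$.

Between two graphs with at most $N$ nodes, the decreasing relations $\sqsubseteq_\ell$ stabilise by $\ell=N^2$. By Lemma 14, any formula preserved under $\sqsubseteq$ is therefore preserved under $\sqsubseteq_{N^2}$. Lemma 3 gives a monotonic network with $N^2$ layers. ∎

### C.3 Complexity

To certify that $\varphi$ has no monotonic network, guess two pointed graphs with at most $N$ nodes, evaluate $\varphi$, and compute $\sqsubseteq$ by repeated bipartite matching. This proves the upper bound in Theorem 11.

For hardness, we reduce from the following problem. The input consists of $n\ge1$ in unary, a finite set $D$, and a propositional formula $\theta(u,v,\sigma,\tau)$. Its variables are the bits of $u,v\in\{0,1\}^n$ and indicators for the values $\sigma,\tau\in D$. Call $\theta$ *solvable* if some $f,g:\{0,1\}^n\to D$ satisfy $\theta(u,v,f(u),g(v))$ for all $u,v$.

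Solvability is NEXPTIME-hard, because tiling a $2^m\times2^m$ torus with an initial condition is NEXPTIME-hard [17]. Indeed, take $n=2m$, and let $\theta$ require equal tiles when $u=v$, compatible tiles when $u$ and $v$ are adjacent, and the initial condition.

**Boards.** A *board* is a rooted tree in which every node has exactly one label, its *colour*. Start with the binary tree of words of length at most $2n+1$, where words of length $i$ have colour $c_i$. Then add the following nodes.

- Every word ending in $1$ gets a leaf of colour $q$.
- Every word $wu$ with $|w|=n+1$ and $|u|=n$ gets one leaf of colour $s_{f_w(u)}$, for some $f_w(u)\in D$.
- The word $0^{n+1}$ gets a leaf $x$ of colour $e$.
- Every word $1v$ with $|v|=n$ gets a child of colour $e$. This child gets one leaf, of colour $t_{g(v)}$ if $v\ne1^n$ and $t'_{g(v)}$ if $v=1^n$, for some $g(v)\in D$.

Let $y$ be the $e$-child of $1^{n+1}$. The board is *valid* if $\theta(u,v,f_{1v}(u),g(v))$ holds for all $u,v$. In a board, the parent of a node never has the same colour as a child of that node. Between boards, the two cases of $\sqsubseteq$ coincide.

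**Lemma 15.** *In a board, $x\sqsubseteq y$ if and only if all the functions $f_w$ are equal.*

*Proof.* If $x\sqsubseteq y$, then following parents gives $0^i\sqsubseteq1^i$ for $1\le i\le n+1$. If two words of length at most $2n$ satisfy $w\sqsubseteq w'$, the $q$-leaves force $w1\sqsubseteq w'1$, and injectivity then forces $w0\sqsubseteq w'0$.

It follows that $f_w$ is unchanged when a constant prefix of $w$ is complemented. Repeatedly complementing the longest constant prefix turns any $w$ into $0^{n+1}$. So all the $f_w$ are equal.

Conversely, suppose that they are equal. For $1\le i\le n+1$, the map $0^iw\mapsto1^iw$ extends to an embedding $h_i$ of the subtree at $0^i$ into the subtree at $1^i$. Let $h_0$ be the identity. The set of all pairs $(z,h_i(z))$ is a graded simulation. At such a pair we map neighbours by $h_i$, except that when $z=0^i$ and $i\geq1$ we map its parent by $h_{i-1}$. Finally, $h_{n+1}(x)=y$. ∎

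**A formula recognising valid boards.** There is a polynomial-size formula $\omega$ that holds at $(G,z)$ exactly when $U^\infty(G,z)$ is isomorphic to $(B,y)$ for a valid board $B$. To construct it, note that a node can read bit $i$ of its address by following parent colours to $c_i$ and testing $\Diamond q$. Likewise, a word $1vu$ can read $g(v)$ by going up to colour $c_{n+1}$ and down through $e$. The following conditions therefore have polynomial size.

- The node has exactly one colour.
- A node of colour $c_i$ with $i>0$, or of colour $e$, has exactly one neighbour of the parent colour. A node of colour $q$, $s_\tau$, $t_\tau$ or $t'_\tau$ has degree one.
- A node of colour $c_i$ with $i\le2n$ has exactly two $c_{i+1}$-neighbours. One has exactly one $q$-neighbour and the other has none. A node of colour $c_0$ has no $q$-neighbour.
- The remaining neighbours of a node of colour $c_i$ or $e$ are those prescribed for its colour and address.
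- At a word $1vu$ of length $2n+1$, the formula $\theta$ holds of the values read.

The formula $\omega$ imposes these conditions on all nodes within distance $4n+4$, and asserts $e\land\Diamond\bigvee_\tau t'_\tau$ at the point. If it holds, then in the universal cover we can ascend from the point to a $c_0$-node and descend again. This traces out a valid board with no further neighbours. The converse is immediate.

**A positive formula fixing the size.** Write
$$\langle k_1,\dots,k_i\rangle\psi=\Diamond^{\ge k_1}\big(c_1\land\Diamond^{\ge k_2}(c_2\land\cdots\Diamond^{\ge k_i}(c_i\land\psi)\cdots)\big).$$
Let $\pi_0$ be the conjunction of:

- $\langle2,\dots,2,1\rangle\Diamond q$, for each sequence length from $1$ to $2n+1$;
- $\langle2,\dots,2\rangle\Diamond\bigvee_\tau s_\tau$, with length $2n+1$;
- $\langle1,2,\dots,2\rangle\Diamond\big(e\land\Diamond\bigvee_\tau(t_\tau\lor t'_\tau)\big)$, with length $n+1$;
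- $\langle2,1,\dots,1\rangle\Diamond e$, with length $n+1$.

This formula holds at the root of every board, and fails if any leaf is deleted. The four items account for the $q$-leaves, the $s$-leaves, the $t$- and $t'$-leaves, and $x$, respectively. Let $\pi=e\land\Diamond\cdots\Diamond(c_0\land\pi_0)$, with $n+2$ diamonds. It is negation-free and holds at $x$ and $y$.

**Lemma 16.** *Suppose that $(G,z)\models\pi$ and that $z\sqsubseteq y$ in the positive case, for the node $y$ of a board $B$. Then $U^\infty(G,z)$ is isomorphic to $(B,x)$ or $(B,y)$.*

*Proof.* Work in $U=U^\infty(G,z)$, and re-root it at a node $c$ satisfying $c_0\land\pi_0$. Following the path from $z$ to $c$ shows that some node of $B$ simulates $c$. By its colour, that node is the root.

Let $U'$ be the largest subtree containing $c$ in which every node has a label. We define a map $h:U'\to B$ with $a\sqsubseteq h(a)$, from the root downwards, using the injections that witness $\sqsubseteq$. The parent of $a$ has the colour of the parent of $h(a)$, so it must be sent there. The children of $a$ therefore go to distinct children of $h(a)$. Thus $h$ is an embedding.

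Every diamond in $\pi_0$ requires labelled witnesses, so $\pi_0$ holds in $U'$ and hence in its image. A proper subtree of $B$ containing the root misses a leaf, and cannot satisfy the negation-free formula $\pi_0$. So $h$ is onto.

Now $a\sqsubseteq h(a)$ gives $\deg_U(a)\le\deg_B(h(a))=\deg_{U'}(a)$ for all $a\in U'$. Hence $U=U'\cong B$. The point has colour $e$ and is simulated by $y$. Every $e$-node other than $x$ and $y$ has a $t_\tau$-neighbour, which $y$ lacks. ∎

**Proof of Theorem 11.** It remains to prove hardness. Let $\varphi=\pi\land\neg\omega$, which can be constructed in polynomial time.

If $\theta$ is solvable, take a valid board with all $f_w$ equal. Then $x\models\varphi$ and $y\not\models\varphi$, while $x\sqsubseteq y$ by Lemma 15. So $\varphi$ has neither an MGNN nor an augmented MGNN.

Conversely, suppose that $\varphi$ has no monotonic network in one of the two cases. Then it has no MGNN. By Theorem 10, there are $(G,z)\models\varphi$ and $(H,w)\not\models\varphi$ with $z\sqsubseteq w$ in the positive case. Since $\pi$ is negation-free, $w\models\pi$, and so $w\models\omega$. Thus $U^\infty(H,w)\cong(B,y)$ for a valid board $B$, and $z\sqsubseteq y$. Because $z\not\models\omega$, Lemma 16 gives $U^\infty(G,z)\cong(B,x)$. Hence $x\sqsubseteq y$. By Lemma 15 all the $f_w$ are equal, and validity shows that $\theta$ is solvable.

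Finally, $\varphi$ is always preserved under injective homomorphisms. A violation would be a pair $(G,z)$, $(H,w)$ as in the previous paragraph, with an injective homomorphism between them. This map sends non-backtracking walks injectively to non-backtracking walks, so it induces an injective homomorphism $(B,x)\to(B,y)$. As $B$ is finite, that map is an automorphism. This is impossible, since $x$ has degree one and $y$ has degree two. ∎
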